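# The Cost of Repairing a Trace: Tight Bounds for Pure Dynamic Programs and Nearly Tight Bounds for Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace repair asks for the most likely path of an $N$-state hidden Markov model (HMM) after $K$ edits to a trace of length $T$. For $N\ge17$ and $K\le T/2$, we show that the smallest pure dynamic program has worst-case size $\Theta(T(K+1)N^2)$. The size becomes $\Theta(T(K+1)N(N+L))$ for semi-Markov models with durations up to $L\le T$, and $\Theta(T(K+1)N^2c)$ under a temporal chain of $2\le c\le\min(N,T)/16$ state formulas. Our main result is that linear programs with a parameter-independent feasible region can save at most a subpolynomial factor on any of these bounds. The results are unconditional. The hard traces use alphabets that grow with $T$, and size $O(T^\varepsilon)$ suffices when $N$ and $T$ exceed a constant depending on $\varepsilon$.

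## 1 Introduction

Wilson and Philipose [13] rate a human routine by asking how likely its sensor trace would be after a few corrections. Their $k$-edit Viterbi algorithm takes $O(TN^2K^3)$ steps for HMMs. Its variants take $O(TN^2L^2K^3)$ steps for hidden semi-Markov models (HSMMs) with durations $1,\dots,L$, and $O(TN^2K^3c^2)$ formula evaluations under a temporal constraint of length $c$. A standard rearrangement removes several of these factors. It is much less clear whether the remaining ones must multiply. The edit budget, for instance, is a single counting constraint, and a clever formulation might pay for it only once.

The closest earlier lower bound is due to Backurs and Tzamos [2]. They showed that decoding without edits needs $(TN^2)^{1-o(1)}$ time under the APSP or Min-Weight Clique hypothesis. Alman and Vassilevska Williams [1] have since refuted both hypotheses. We know of no earlier lower bound for trace repair in which the budget, the duration limit or the constraint length appears as a factor.

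We therefore prove unconditional bounds in two models. *Pure dynamic programs* use only products and maxima, as the recurrences of [13] do; lower bounds for them go back to Schnorr [11] and to Jerrum and Snir [6]. *Linear programs* can simulate pure dynamic programs [7] and may use arbitrary auxiliary variables. Nearly tight polynomial lower bounds for them are difficult to obtain. For spanning trees, one was proved only recently [10].

For all three repair problems, in the parameter ranges of Theorem 1, we determine the worst-case size up to a constant factor in the first model and up to a subpolynomial factor in the second. For example, an HSMM with 17 states has only $O(T)$ parameters, yet repairing it with $K,L=\Theta(T)$ can require $T^{3-o(1)}$ inequalities. The main tool is an analogue of Schnorr's bound for linear programs, valid for families described by a fixed list of linear maps.

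## 2 Overview

**The problem.** An HMM $\lambda=(A,B,\pi)$ consists of transition, emission and initial probabilities. In an HSMM, a visit to state $i$ emits $l\in\{1,\dots,L\}$ symbols with probability $D_{il}$. A constrained HMM comes with a chain $\phi_1\mathcal E\cdots\mathcal E\phi_c$ of Boolean formulas on states. A path obeys the chain if each occurrence of $\phi_j$, for $j<c$, is followed at a later step by an occurrence of $\phi_{j+1}$.

**Definition 1. (Trace Repair [13])** *A $K$-repair of $y_1\dots y_T$ keeps or deletes each symbol and inserts a possibly empty string after each position, with $K$ deleted and inserted symbols in total. A* solution *is a $K$-repair together with a hidden path for it that obeys the constraint, if there is one. $\mathrm{OPT}(\lambda)$ is the largest joint probability of a solution.*

The *shape* of an instance is everything except the numerical parameters: the states, alphabet, trace, $K$, $L$ and constraint. We consider shapes that have a solution. A program may depend arbitrarily on the shape, and must work for every model $\lambda$ with positive parameters.

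**Pure dynamic programs.** These are circuits with binary $\max$ and $\times$ gates that compute $\mathrm{OPT}(\lambda)$ from the parameters and positive constants. The size is the number of gates.

**Linear programs.** These consist of a polyhedron $Q$ and an affine map $\Pi$ with
$$\max_{q\in Q}\,\langle \Pi q,\log\lambda\rangle=\log \mathrm{OPT}(\lambda).$$
The size is the number of inequalities defining $Q$. Variables and equations are free.

**Theorem 1.** *Let $N\ge17$, $T\ge100$ and $0\le K\le T/2$. Define $U$ as follows.*

| Model | Range | $U$ |
|---|---|---|
| HMM | | $T(K+1)N^2$ |
| HSMM | $1\le L\le T$ | $T(K+1)N(N+L)$ |
| Constrained HMM | $2\le c\le\min(N,T)/16$ | $T(K+1)N^2c$ |

*(a) Every shape with at most $T+1$ alphabet symbols has a pure dynamic program and a linear program of size $O(U)$.*

*(b) For some shape with $T+1$ alphabet symbols, every pure dynamic program has size $\Omega(U)$, and every linear program has size at least $U\cdot2^{-O(\sqrt{\log U})}$. This remains true for programs that only approximate $\mathrm{OPT}(\lambda)$ within a factor depending on the shape alone.*

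Section 7 reduces the alphabet in (b) to size $O(T^\varepsilon)$.

**The upper bounds.** Part (a) is routine state augmentation, as in [9, 12]. Write the model as a weighted automaton with $E$ arcs, each of which is silent or emits from a model state.

- An HMM has $E=O(N^2)$.
- For an HSMM, use an entry node for each state $i$, and nodes $(i,l)$ that count the symbols still to be emitted. Silent arcs lead from $(j,0)$ to the entry node of $i$ with weight $A_{ji}$, and from there to $(i,l)$, $l\ge1$, with weight $D_{il}$. Emitting arcs lead from $(i,l)$ to $(i,l-1)$. Thus $E=O(N^2+NL)$.
- For a constraint, store the least index whose formula is still owed. Meeting that obligation and obeying the chain afterwards meets all larger ones. Thus $E=O(N^2c)$.

Let $V(t,e,v)$ be the best weight of a walk to node $v$ that spells an $e$-repair of $y_1\dots y_t$. It is the maximum of $V(t-1,e-1,v)$ and the following terms, for arcs $v'\to v$ of weight $a$:

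- $V(t,e,v')\,a$, if the arc is silent;
- $V(t-1,e,v')\,aB_{iy_t}$ and, for $t\ge1$, $V(t,e-1,v')\,a\max_oB_{io}$, if the arc emits from $i$.

Silent arcs form no cycle, so this is a circuit of size $O(T(K+1)E)$. To obtain a linear program of comparable size [7], send one unit of flow down from the output. A maximum gate splits its flow between its arguments, and a product gate passes it to both.

Part (b) has two ingredients.

1. A lower bound for polytopes defined by *intersecting patterns* of linear maps (Section 3).
2. An embedding of one nine-map pattern into each repair problem, in which the edit budget enforces the linear relations (Sections 4–6).

## 3 A Lower Bound for Intersecting Patterns

**Definition 2. (Intersecting Pattern)** *A* pattern *is a list of integer matrices $F_1,\dots,F_k$, $k\ge2$, each with $r$ columns. We call $F_jx$ the $j$-th* feature *of $x$. The pattern is* intersecting *if for all nonzero $w,w'\in\mathbb Q^r$ there is a $j$ with $F_jw\ne0$ and $F_jw'\ne0$.*

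For $x\in\mathbb Z^r$, let $\chi(x)$ be the 0/1 vector with ones in the $k$ coordinates $(j,F_jx)$. For finite $X\subset\mathbb Z^r$, put $P(X)=\operatorname{conv}\chi(X)$.

**Theorem 2.** *Fix an intersecting pattern, and let $X\subset\mathbb Z^r$ be finite with $|X|\ge2$. Every polyhedron with affine image $P(X)$ has at least $|X|\cdot2^{-O(\sqrt{\log|X|})}$ inequalities. The hidden constant depends only on the pattern.*

The proof uses Yannakakis's rectangle covering bound [14, 4]. We pull one small inequality back along random dilations of the integers. Such dilations are Erdős's device for finding sum-free sets [3], and building a hard slack matrix from a small one is in the spirit of lifting arguments such as [5].

### 3.1 A Random Valid Inequality

For $J\subseteq\{1,\dots,k\}$, let $F_J$ stack the matrices $F_j$, $j\in J$. At least one of $F_J$ and $F_{\bar J}$ is injective, since otherwise two kernel vectors would violate Definition 2. For each injective $F_J$, choose an integer matrix $G_J$ with $G_JF_J=\Delta I$, using a common integer $\Delta\ge1$.

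Fix a prime $p\nmid\Delta$, and let $W=\{0,\dots,p-1\}^r\setminus\{0\}$. Congruences are modulo $p$. Each injective $F_J$ remains injective modulo $p$. Taking $J=\{j:F_jw\equiv0\}$ therefore shows:

$$\text{for all } w,w'\in W \text{ there is a } j \text{ with } F_jw\not\equiv0 \text{ and } F_jw'\not\equiv0. \tag{1}$$

Write $\|\cdot\|$ for the maximum-norm distance to the integer lattice. Let $\Lambda$ bound $\Delta$ and all absolute row sums of the $F_j$ and $G_J$. Put $\epsilon=1/(3p\Lambda^2)$ and $\delta=\epsilon/(2\Lambda)$.

**Lemma 1. (Consistency)** *Let $x\in\mathbb Z^r$, $w\in W$ and $\theta\in\mathbb R$. Suppose that for every $j$ we have $\|\theta F_jx-g_j/p\|\le\epsilon$ with $g_j\in\{0,F_jw\}$. Then $g_j\equiv0$ for all $j$, or $g_j\equiv F_jw$ for all $j$.*

*Proof.* Split the indices according to whether $g_j\equiv0$. One side, $J$, has $F_J$ injective. There is $w'\in\{0,w\}$ with $g_j\equiv F_jw'$ for all $j\in J$. Put $\xi=\theta x-w'/p$. Then $\|F_J\xi\|\le\epsilon$, so $\|\Delta\xi\|\le\Lambda\epsilon$. For every $j$ it follows that
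$$\|\Delta(g_j-F_jw')/p\|\le\|\Delta F_j\xi\|+\Lambda\epsilon\le2\Lambda^2\epsilon<1/p.$$
Hence $g_j\equiv F_jw'$. ∎

Let $m$ be a positive integer, chosen later. Draw independent uniform angles $\Theta=(\theta_{w,i})$ from $[0,1)$, for $w\in W$ and $1\le i\le m$.

A coordinate $(j,a)$ has *$w$-label* $g\in\{0,F_jw\}$, taken modulo $p$, if $\|\theta_{w,i}a-g/p\|\le\epsilon$ for all but fewer than $m/k$ values of $i$. The label is unique if it exists, because $k\ge2$ and $2\epsilon<1/p$. Call a coordinate *bad* if one of its labels is undefined, or if it has nonzero labels for two different $w$.

For each $w$, fix an index $j(w)$ with $F_{j(w)}w\not\equiv0$. Say that $w$ is *active at $x$* if $(j(w),F_{j(w)}x)$ has a nonzero $w$-label. Define
$$s_\Theta(x)=1-\#\{w\text{ active at }x\}+|W|\cdot\#\{j:(j,F_jx)\text{ is bad}\}.$$
This is an affine function of $\chi(x)$.

**Lemma 2. (Validity)** *$s_\Theta(x)\ge0$ for all $\Theta$ and all $x\in\mathbb Z^r$.*

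*Proof.* This is clear if $x$ has a bad coordinate. Otherwise fix $w$. The $k$ coordinates of $x$ have fewer than $m$ exceptional indices $i$ in total, so one angle $\theta_{w,i}$ agrees with all $k$ of their $w$-labels. By Lemma 1, if $w$ is active, these labels are $F_1w,\dots,F_kw$. By (1), two active vectors would then produce a bad coordinate. So at most one is active. ∎

Call $x$ *quiet* if $\|\theta_{w,i}x\|\le\delta$ for all $(w,i)$. All labels of a quiet $x$ are zero, so $s_\Theta(x)=1$.

For $w_0\in W$, define targets $\zeta_{w_0}=w_0/p$ and $\zeta_w=0$ for $w\ne w_0$. A vector $v$ *fires* $w_0$ if $\|\theta_{w,i}v-\zeta_w\|\le\delta$ for all but fewer than $m/k$ pairs $(w,i)$.

Suppose that $x^*$ is quiet and $x-x^*$ fires $w_0$. Since $2\Lambda\delta=\epsilon$, the $w_0$-labels of $x$ are the $F_jw_0$, and all its other labels are zero. Thus

$$x^*\text{ quiet and }x-x^*\text{ fires }w_0\quad\Longrightarrow\quad s_\Theta(x)=0. \tag{2}$$

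### 3.2 Large Sets Contain a Zero

The *orbit* of $v\in\mathbb Z^r$ is $\{\theta v\bmod1:\theta\in\mathbb R\}$. Put $\rho=\lceil2/\delta\rceil^{-r}$. For every point $\zeta$ of the orbit,

$$\Pr_\theta\big[\|\theta v-\zeta\|\le\delta/2\big]\ge\rho. \tag{3}$$

To see this, cut the torus into $1/\rho$ boxes of side at most $\delta/2$. The preimage of some box has measure at least $\rho$. Translate this preimage so that one of its points maps to $\zeta$.

Write a nonzero $v$ as $p^av'$ with $v'\not\equiv0$, and call $w=v'\bmod p$ its *type*. The orbit of $v$ contains $0$, and it contains $w/p$ at $\theta=p^{-a-1}$.

Fix a continuous function $\varphi$ from the torus to $[0,1]$ that equals 1 where $\|\xi\|\le\delta/2$ and 0 where $\|\xi\|\ge\delta$. Fix a real trigonometric polynomial $\psi$ with $|\psi-\varphi|\le\rho/4$, and let $H\subset\mathbb Z^r$ be its finite set of frequencies.

Call $Y\subset\mathbb Z^r$ *spread* if, for each $\alpha\in H$, the map $v\mapsto\alpha\cdot v$ is identically zero or injective on $Y$. Subsets of spread sets are spread.

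**Lemma 3. (Concentration)** *There is a constant $\Gamma\ge1$ with the following property. Let $Y$ be finite, nonempty and spread, and let $\zeta$ lie on the orbit of every $v\in Y$. With probability at least $1-\Gamma/|Y|$ over $\theta$, at least $\rho|Y|/4$ elements of $Y$ satisfy $\|\theta v-\zeta\|\le\delta$.*

*Proof.* Let $Z$ be the average of $\psi(\theta v-\zeta)$ over $v\in Y$. By (3), $\mathbb EZ\ge3\rho/4$. For each $\alpha\in H$, the average of the characters $\theta\mapsto\exp(2\pi\sqrt{-1}\,\theta\,\alpha\cdot v)$ is either constant or, by orthogonality, of $L^2$ norm $|Y|^{-1/2}$. So $Z$ has standard deviation $O(|Y|^{-1/2})$. By Chebyshev's inequality, $Z\ge\rho/2$ except with probability $O(1/|Y|)$. The average of $\varphi(\theta v-\zeta)$ is then at least $\rho/4$. ∎

**Lemma 4. (Forced Zero)** *There is a threshold $n_0=2^{O(m)}$ such that every finite $X'\subset\mathbb Z^r$ with $|X'|\ge n_0$ contains an $x^*$ with*
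$$\Pr\big[x^*\text{ is quiet and }s_\Theta>0\text{ on all of }X'\big]\le\eta:=2^{|W|m-m^2/k}.$$

*Proof.* Put $n_1=\lceil\Gamma2^m(4/\rho)^{|W|m}\rceil$ and $n_0=(|W|n_1+1)^{2^{|H|}}$. Any function on a set of size $a^2$ is constant or injective on some subset of size $a$. Applying this once for each $\alpha\in H$, we find $|W|n_1+1$ points of $X'$ on which every map $x\mapsto\alpha\cdot x$ is constant or injective. Let $x^*$ be one of them. The differences $x-x^*$ of the others include a spread set $Y$ of $n_1$ vectors with a common type $w_0$.

Reveal the $|W|m$ angles one at a time, maintaining a subset of $Y$ that starts as $Y$. At angle $\theta_{w,i}$, check whether at least a $\rho/4$ fraction of the current set satisfies $\|\theta_{w,i}v-\zeta_w\|\le\delta$. If so, keep just those vectors. If not, record a failure and leave the set unchanged.

The set always has at least $\Gamma2^m$ elements. By Lemma 3, each step fails with probability at most $2^{-m}$, conditional on the earlier angles. A union bound over sets of steps shows that $m/k$ or more failures occur with probability at most $\eta$. With fewer failures, every surviving vector fires $w_0$, and (2) applies. ∎

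### 3.3 Proof of Theorem 2

Choose $m=O(\sqrt{\log|X|})$ with $\eta\le1/|X|$. Let $P(X)$ be the image of a polyhedron with $S$ inequalities, and choose a preimage of each $\chi(x)$. Let $X_i$ consist of those $x$ whose preimage satisfies the $i$-th inequality strictly, and put $X_0=X$.

By Lemma 2 and Farkas's lemma, $s_\Theta$ pulls back to a nonnegative combination of the $S$ slacks and the constant 1. So whenever $s_\Theta(x)>0$, there is an $i$ such that $x\in X_i$ and $s_\Theta>0$ on all of $X_i$. Quiet points have $s_\Theta=1$, and (3) with $\zeta=0$ bounds the probability of being quiet from below. Hence
$$\rho^{|W|m}|X|\le\sum_{x\in X}\Pr[x\text{ quiet}]\le\sum_{i=0}^S\sum_{x\in X_i}\Pr[x\text{ quiet and }s_\Theta>0\text{ on }X_i].$$

Remove points from $X_i$ one at a time using Lemma 4, until fewer than $n_0$ remain. Each removed point contributes at most $\eta$, and each remaining point at most 1. So every inner sum is at most $n_0+1$, and $S+1\ge|X|\,2^{-O(m)}$. ∎

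## 4 Lower Bound for Hidden Markov Models

### 4.1 From Programs to Patterns

The log-likelihood of a solution is $\langle z,\log\lambda\rangle$, where $z$ counts the uses of each parameter. Let $\mathcal Z$ be the finite set of these count vectors. Its convex hull is a Newton polytope of the kind studied in [8].

Probabilities must sum to one, so not every objective is available. To deal with this, reserve a state $\bot$ and a symbol $\#$ that does not occur in the trace. Designate one *default* entry in each distribution: $\pi_\bot$, $A_{i\bot}$, $B_{i\#}$ and, for HSMMs, one duration per state.

A *cost* is a nonnegative vector, indexed by the parameters, that vanishes on the defaults. A subset of $\mathcal Z$ is *selectable* if it is the set of minimizers of a cost. Since $\mathcal Z$ is finite, minimizing several costs in succession also gives a selectable set.

**Lemma 5. (Transfer)** *Fix an intersecting pattern, and let $\mathcal Z_0$ be selectable. Let $\Phi$ be a linear map that sends each coordinate vector to a coordinate vector or to zero, and sends the defaults to zero. If $\Phi(\mathcal Z_0)=\chi(X)$ and $|X|\ge2$, then every pure dynamic program has size at least $|X|-1$, and every linear program has size at least $|X|\,2^{-O(\sqrt{\log|X|})}$. Approximation within a factor depending only on the shape does not affect these bounds.*

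*Proof.* For a linear program, let $\mathcal B=\Pi Q$. For a circuit, read $\max$ as $+$, and let $\mathcal B$ be the set of exponent vectors of the resulting polynomial. Put $\mu(\gamma)=\inf_{b\in\mathcal B}\langle\gamma,b\rangle$. This function is positively homogeneous and is continuous on the closed cone where it is finite.

Let $\gamma$ be a cost and let $d$ be the number of parameters. Give each non-default parameter $i$ the value $\exp(-\omega\gamma_i)/(2d)$, and give the remaining mass to the defaults. Then $\log\lambda=-\omega\gamma+O(1)$ as $\omega\to\infty$. Divide the program's guarantee by $\omega$ and pass to the limit. The circuit's constants and the approximation error disappear, leaving

$$\mu(\gamma)=\min_{z\in\mathcal Z}\langle\gamma,z\rangle. \tag{4}$$

Let $\gamma_0$ select $\mathcal Z_0$, and let $\mathcal B_0$ be its set of minimizers in $\mathcal B$. For $g\ge0$, apply (4) to $\gamma_0+t\Phi^{\mathsf T}g$ and take the right derivative at $t=0$. This shows that $g$ has the same minimum on $\Phi(\mathcal B_0)$ as on $\chi(X)$.

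Let $\mathcal B_1$ be the part of $\Phi(\mathcal B_0)$ with least coordinate sum. All points of $\chi(X)$ have the same sum. Repeating the argument with $\mathbf1+tg$, now for arbitrary $g$, gives $\operatorname{conv}\mathcal B_1=P(X)$.

For a linear program, $\mathcal B_1$ is an affine image of a face of $Q$, so Theorem 2 applies.

For a circuit, $\mathcal B_1$ consists of integer points of the 0/1 polytope $P(X)$, so $\mathcal B_1=\chi(X)$. Passing from $\mathcal B$ to $\mathcal B_1$ adds no gates. To keep the monomials that minimize a linear function, we drop any argument of an addition whose minimum is the larger of the two. To apply $\Phi$, we replace each variable by a variable or by 1.

Schnorr's theorem [11] states that if no monomial of a polynomial divides a product of two other monomials, then every monotone circuit for it needs at least as many additions as there are monomials, less one. The hypothesis holds here. If $\chi(x)\le\chi(x')+\chi(x'')$, then no feature is nonzero on both $x-x'$ and $x-x''$, so $x\in\{x',x''\}$. ∎

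### 4.2 The Pattern

Let $x=(u,\beta,\tau_1,\tau_2,\sigma_1,\sigma_2,\sigma_3)$, and write $\tau_3=\tau_2-\tau_1$ and $\sigma_0=\sigma_3$. For each *station* $s=1,2,3$, take two *outer* features and one *middle* feature:
$$F_s^{\rm in}x=(u,\beta,\tau_s,\sigma_{s-1}),\qquad F_s^{\rm out}x=(u,\beta,\tau_s,\sigma_s),\qquad F_s^{\rm mid}x=(u,\sigma_s-\sigma_{s-1}).$$

**Lemma 6.** *These nine features form an intersecting pattern.*

*Proof.* Every nonzero vector has a nonzero outer feature at two or more stations. If $u$, $\beta$ or some $\tau_s$ is nonzero, then *both* outer features are nonzero at two or more stations. Such a vector therefore shares a nonzero feature with every nonzero vector.

It remains to consider two vectors supported on the $\sigma$ coordinates. If their supports meet, they share an outer feature. Otherwise choose $\sigma_s$ in the first support and $\sigma_{s'}$ in the second. Then $\sigma_s-\sigma_{s'}$ is nonzero on both vectors, and up to sign it occurs in a middle feature. ∎

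### 4.3 A Script for the Repair

Take the trace $y=(1,2,\dots,T)$ over the alphabet $\{1,\dots,T,\#\}$. First minimize the number of emitted symbols other than $\#$. This number is at least $T-K$, with equality exactly when there are $K$ deletions and no insertions. From then on we may select solutions in two ways.

- We may *forbid* a non-default parameter.
- We may *tighten* a valid inequality that is linear in the emission counts. Its coefficients can be made nonnegative, because the total number of emissions is now fixed.

Each step is legitimate provided that some solution survives all of them. We will exhibit the survivors.

Fix an integer $1\le\ell\le T/100$, and put
$$h=\min(\ell,K+1),\qquad n=\max\Big(1,\Big\lfloor\frac{K+1}{100h}\Big\rfloor\Big),\qquad G=\Big\lfloor\frac{T}{96n\ell}\Big\rfloor.$$
If $n>1$, then $h=\ell$. In all cases it follows that $96n\ell\le T$, and

$$\frac{K+1}{200}\le hn\le K+1,\qquad G\ge\frac{T}{192n\ell}. \tag{5}$$

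Divide an initial segment of the trace into $G$ *blocks*, numbered from 0. Each block has $3n$ *rows*, numbered $-1,\dots,3n-2$. Each row has $8\ell$ positions, with *offsets* $0,\dots,8\ell-1$. The blocks occupy at most $T/4$ positions. A position in a block is *spare* if its offset is less than $h$.

The path will pass through eight *markers*, each emitting one symbol. Their order and permitted positions are as follows.

| Marker | Row | Offset |
|---|---|---|
| start | $-1$ | $8\ell-1$ |
| $\mathrm{in}_1$ | $\tau_1$ | $o_0$ |
| $\mathrm{out}_1$ | $\tau_1$ | $2\ell-1+o_1$ |
| $\mathrm{in}_2$ | $n-1+\tau_2$ | $2\ell+o_1'$ |
| $\mathrm{out}_2$ | $n-1+\tau_2$ | $4\ell-1+o_2$ |
| $\mathrm{in}_3$ | $2n-2+\tau_3$ | $4\ell+o_2'$ |
| $\mathrm{out}_3$ | $2n-2+\tau_3$ | $6\ell-1+o_3$ |
| end | $2n-2+\tau_3$ | $6\ell-1+h$ |

Here $0\le\tau_1,\tau_2<n$, $|\tau_3|<n$, $0\le o_0,o_3<h$ and $0\le o_1,o_1',o_2,o_2'<\ell$. No relation among these numbers is assumed yet.

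There are also eight possibly empty *runs*: one before each marker except end, and one after end. A run is permitted to emit every position, with three exceptions. The runs before $\mathrm{in}_1$ and $\mathrm{in}_3$ may not emit spare positions. The last run may not emit the final $K+1-hn$ positions of the trace.

Each of these 16 *stages* receives its own set of at most $\nu=\lfloor(N-1)/16\rfloor$ states. We make four selections.

1. Forbid every emission of a trace symbol that is not permitted above, including all those by $\bot$ and by unused states. Allow the path to begin only in the first two stages. Allow transitions only to the next stage, across a run, or within a run. In an HSMM, markers have duration 1.
2. Each marker now emits at most once. Tighten this to exactly once. Every function of a marker's position is then linear in the emission counts.
3. Block numbers and global row numbers never decrease along the path. Tighten these inequalities so that all markers lie in one block $\beta$, and markers listed with the same row expression lie in one row.
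4. A run emits at most the number of permitted positions between its neighboring markers or trace ends. This number is a difference of functions of single marker positions. Tighten this inequality too.

The marker positions now determine all deletions. There are $h\tau_1+o_0$ before $\mathrm{in}_1$, then $h(n-1+\tau_3-\tau_2)$ between $\mathrm{out}_2$ and $\mathrm{in}_3$, then $h-1-o_3$ before end, and finally $K+1-hn$ in the tail. Their sum is
$$K+h(\tau_1+\tau_3-\tau_2)+o_0-o_3.$$
This must equal $K$, and $|o_0-o_3|<h$. So the budget condition is equivalent to

$$\tau_3=\tau_2-\tau_1\qquad\text{and}\qquad o_3=o_0. \tag{6}$$

Conversely, take any values in the stated ranges that satisfy (6), $o_1'=o_1$ and $o_2'=o_2$. The markers then occur in the right order, and the resulting repair makes exactly $K$ deletions.

### 4.4 The HMM Instance

Take $\ell=1$. All the $o$'s vanish, and $\mathrm{in}_s$ and $\mathrm{out}_s$ are adjacent.

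Give the stages from $\mathrm{out}_1$ through $\mathrm{in}_2$ an index $\sigma_1\in\{1,\dots,\nu\}$, with one state per value. Give those from $\mathrm{out}_2$ through $\mathrm{in}_3$ an index $\sigma_2$ in the same range. Forbid transitions that change the index within either stretch, and allow all transitions from $\mathrm{in}_s$ to $\mathrm{out}_s$. Every other stage has one state. Put $u=0$ and $\sigma_0=\sigma_3=1$. Carrying indices in groups of states follows [2].

The selected solutions correspond to the set $X$ of all choices of $\beta,\tau_1,\tau_2,\sigma_1,\sigma_2$. The emission parameter used by $\mathrm{in}_s$ determines $F_s^{\rm in}x$. The one used by $\mathrm{out}_s$ determines $F_s^{\rm out}x$. The transition between them determines $F_s^{\rm mid}x$. Let $\Phi$ send these parameters to the corresponding feature coordinates, and all others to zero. By (5),
$$|X|=Gn^2\nu^2=\Theta(T(K+1)N^2).$$
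Lemmas 5 and 6 give Theorem 1(b) for HMMs.

## 5 Lower Bound for HSMMs

Make duration 1 the default and forbid all others. Section 4 then gives the term $T(K+1)N^2$, which suffices if $L<200$. For $L\ge200$ we construct a second instance, giving the term $T(K+1)NL$. The larger of the two is at least half of $U$.

The idea is that a run whose visits all have the same duration remembers an offset without using any states to store it.

Take $\ell=\lfloor L/100\rfloor\ge2$. Give every stage an index $u\in\{1,\dots,\nu\}$, and forbid transitions that change it. Set the durations as follows.

- The run from $\mathrm{out}_1$ to $\mathrm{in}_2$ has only duration $8\ell$.
- The run from $\mathrm{out}_2$ to $\mathrm{in}_3$ has only duration $8\ell-h$.
- Each run from $\mathrm{in}_s$ to $\mathrm{out}_s$ may have any duration, with default $L$, but has no self-transition.
- Every other stage has only duration 1.

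Where just one duration is allowed, it is the default and the others are forbidden.

The first of these runs emits a number of symbols congruent to $o_1'-o_1$ modulo $8\ell$. The second emits a number congruent to $o_2'-o_2$ modulo $8\ell-h$. Both differences are less than $\ell$ in absolute value. So the runs can be completed exactly when $o_1'=o_1$ and $o_2'=o_2$.

Put $\sigma_s=o_s$. By (6), $\sigma_0=\sigma_3$. The run from $\mathrm{in}_s$ to $\mathrm{out}_s$ is a single visit of duration
$$2\ell-2+\sigma_s-\sigma_{s-1}\in[\ell-1,\,3\ell-3].$$
This is positive and less than $L$. The visit therefore uses a non-default duration parameter, which determines $F_s^{\rm mid}x$. The marker emissions determine the outer features as before.

All choices of $u,\beta,\tau_1,\tau_2,\sigma_1,\sigma_2,\sigma_3$ in their ranges occur. By (5),
$$|X|=\nu Gn^2\ell^2h=\Theta(T(K+1)NL).$$
Lemma 5 gives Theorem 1(b) for HSMMs.

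## 6 Lower Bound for Constrained HMMs

We modify the instance of Section 4.4 so that the constraint remembers a third index. Give $\mathrm{in}_1$ an index $\sigma_0\in\{1,\dots,c-1\}$. Give $\mathrm{out}_3$ and end a common index $\sigma_3$ in the same range. These states are available because $c-1\le\nu$.

The last run has states $f_2,\dots,f_c$. It is entered at $f_{\sigma_3+1}$, moves from $f_j$ to $f_{j+1}$, and loops at $f_c$. It emits at least $T/4\ge c$ symbols, so it reaches $f_c$.

Let $\phi_j$ hold exactly at $f_j$ and at the state of $\mathrm{in}_1$ with index $j$, where these exist. Every obligation raised inside the last run is met. The obligation raised at $\mathrm{in}_1$ is met exactly when the path visits $f_{\sigma_0+1}$, that is, when $\sigma_3\le\sigma_0$.

This inequality is linear in the emission counts, so we tighten it to $\sigma_3=\sigma_0$. The map $\Phi$ is defined as in Section 4.4, and
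$$|X|=Gn^2\nu^2(c-1)=\Theta(T(K+1)N^2c).$$
Lemma 5 completes the proof of Theorem 1. ∎

## 7 Scope of the Bounds

**Must all observations be distinct?** No. As in the small-alphabet reduction of [2], we can spell indices in digits. The new difficulty is that deletions can splice together digits from different places.

**Theorem 3.** *Fix $\varepsilon>0$. If $N$ and $T$ exceed a constant depending on $\varepsilon$, then Theorem 1(b) holds with an alphabet of size $O(T^\varepsilon)$. The hidden constants depend on $\varepsilon$.*

*Proof.* Fix an integer $d\ge6/\varepsilon$ and the base $b=\lceil T^{1/d}\rceil$. Let $R$ be the record length defined below, which depends only on $d$. Start from the instances already constructed, with parameters
$$T_0=\lfloor T/(2R)\rfloor,\quad K_0=\lfloor K/(8R)\rfloor,\quad N_0=\lfloor N/R\rfloor,\quad L_0=\lfloor L/(2R)\rfloor,$$
and $c_0=\min(c,\lfloor\min(N_0,T_0)/16\rfloor)$. If $L_0<200$, only the HMM construction is needed. Pad the chain at its front with $c-c_0$ false formulas. These changes reduce $U$ by at most a constant factor.

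*The pattern.* Some coordinates of $x$ are read from positions: $\beta,\tau_1,\tau_2$ and, in Section 5, the $\sigma$'s. Restrict the permitted marker positions so that these coordinates have all their base-$b$ digits below $b/2$. This retains at least a $2^{-6d}$ fraction of $X$, since halving all digits of a number is at most $2^d$-to-one and does not increase it.

Write $x=\sum_{i<d}b^ix^{(i)}$ by digits, placing the state indices entirely in $x^{(0)}$. A difference of two restricted coordinates has unique signed digits in $(-b/2,b/2)$. So $F_jx$ determines every $F_jx^{(i)}$.

Define a pattern on $(x^{(0)},\dots,x^{(d-1)})$. For each outer $F_j$, take all pairs $(F_jx^{(i)},F_jx^{(i')})$. For each middle $F_j$, take the whole tuple $(F_jx^{(i)})_{i<d}$. This pattern is intersecting: given two nonzero vectors, apply Lemma 6 to one nonzero layer of each.

*The trace.* Replace each position $t$ by a *record* of $R$ symbols. Every symbol shows its slot number, 16 bits indicating which stages may emit $t$, and a payload.

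For $1\le i\le d$, slots $i$ and $R+1-i$ carry the $i$-th most significant digit of $t$. The inner slots carry two kinds of data:

- the digits of the constantly many functions of $t$ used in selections 3 and 4, one digit per slot;
- for each outer feature and each pair $(i,i')$, the digits in those two layers of the at most three entries that $t$ determines, or a dummy value if they are undefined.

The alphabet has size $O(b^6)=O(T^\varepsilon)$. After the records, append $K-RK_0$ symbols that no state may emit. Fill the trace to length $T$ with symbols that only the last run may emit.

*The script.* Replace each marker by $R$ markers that pass along the same state index, with the $a$-th emitting only from slot $a$. Suppose that they use records $t_1\le\dots\le t_R$.

The first digit of $t_1$ is at most that of $t_R$. Tighten this inequality. All the records in between now share their first digit, so the second digit of $t_2$ is at most that of $t_{R-1}$. Tighten again, and continue inwards. After $d$ steps, all inner slots come from a single record $t$, which we take as the marker's position. The functions needed in selections 3 and 4 are again linear in the emission counts.

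A run between markers at $t$ and $t'$ can emit only from records strictly between them. We may therefore tighten its count to $R$ times its old value, plus the permitted padding in the case of the last run. Multiply the two long fixed durations of Section 5 by $R$. The budget equation and the two congruences are then the old ones multiplied by $R$. Every retained $x$ is realized by keeping or deleting whole records.

The inner emissions determine the new outer features. The transitions or durations determine the middle ones. Lemma 5 applies. ∎

**Does it matter that exactly $K$ edits are required?** The lower bounds also hold when at most $K$ edits are allowed. The first selection in Section 4.3 leaves the same solutions in either case.

**Do the bounds cover every algorithm?** They do not. A program that branches on parameter values, or uses algebraic cancellation as in [1], lies outside both models. We make no claim about such programs.

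## 8 Conclusions

In the ranges of Theorem 1, the three algorithms of Wilson and Philipose can be reduced to $T(K+1)N^2$, $T(K+1)N(N+L)$ and $T(K+1)N^2c$ operations, up to constant factors. In the worst case, pure dynamic programming can go no further, and linear programming can save at most a factor $2^{O(\sqrt{\log U})}$. We leave open whether that factor can be removed, and what the right bounds are for an alphabet of fixed size.
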